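# A Short Convergence Proof for the LQP-Based Decomposition Method for a Class of Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan and Li regularized the subproblems of the alternating direction method with logarithmic-quadratic proximal (LQP) terms. They proved convergence for solvable variational inequalities with two continuous monotone blocks, nonnegative variables, and a linear coupling constraint. We give a short, self-contained proof of their theorem under the same assumptions: fixed positive definite parameter matrices, diagonal in the LQP terms, and an LQP weight in $(0,1)$. After the index of one block is shifted, the three steps of the method form a single quadratic proximal equation with an explicit nonnegative remainder. One inner product with this equation gives the only estimate that the convergence proof needs.

**Key words.** variational inequality, alternating direction method, logarithmic-quadratic proximal method, proximal point algorithm, Fejér monotonicity

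**AMS subject classifications.** 47J20, 90C25, 90C30

## 1. Introduction

Given a closed convex set $\Omega$ and a mapping $F$, the variational inequality (VI) asks for a point $u^*\in\Omega$ with

$$(u-u^*)^TF(u^*)\ge 0\qquad\forall u\in\Omega. \tag{1.1}$$

This paper concerns the separable case

$$u=\begin{pmatrix}x\\y\end{pmatrix},\qquad F(u)=\begin{pmatrix}f(x)\\g(y)\end{pmatrix},\qquad \Omega=\{(x,y)\in\mathbb R^n_+\times\mathbb R^m_+ : Ax+By=b\}, \tag{1.2}$$

with $A\in\mathbb R^{l\times n}$, $B\in\mathbb R^{l\times m}$, and $b\in\mathbb R^l$. Our standing assumptions are that $f:\mathbb R^n_+\to\mathbb R^n$ and $g:\mathbb R^m_+\to\mathbb R^m$ are continuous and monotone and that (1.1)–(1.2) has a solution. No rank condition is placed on $A$ or $B$.

The alternating direction method (ADM) [7, 8] treats such a problem by updating $x$, $y$, and a Lagrange multiplier $\lambda$ in turn. Its subproblems are complementarity problems, also when quadratic proximal terms are added as in [6, 9]. Yuan and Li [16] used instead the logarithmic-quadratic proximal (LQP) term of Auslender, Teboulle, and Ben-Tiba [1]. This keeps $x$ and $y$ positive and turns the subproblems into equations. Their main result [16, Theorem 4.1] is that the iterates converge to a primal-dual solution. Later work supplied convergence rates [15] and treated inexact [11], relaxed [10], and multiblock [2] variants.

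The proof in [16] estimates the two blocks separately, and adding the estimates leaves a cross term. That term is absorbed by means of an identity for $By^k$, an identity for $\lambda^k$, and a completed square. A second form of the LQP estimate is then used to pass to the limit. The prediction-correction analysis in [2] organizes such computations through an auxiliary sequence, a nonsymmetric prediction matrix, and a correction matrix.

In this paper, we avoid these computations by writing the whole iteration as one equation. With $z^k=(x^{k+1},y^k,\lambda^k)$, the method satisfies

$$Q(z^k)+M(z^k-z^{k-1})=\eta^k,$$

where $Q$ is the primal-dual operator of the problem, $M$ is symmetric positive definite, and $\eta^k$ is an explicit nonnegative vector. Expanding a single square then gives an inequality that both bounds the iterates and identifies their limit. There is no cross term and no correction step.

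Both ingredients have precedents. Cai, Gu, He, and Yuan [5] interpreted the ADM as a proximal point algorithm with a customized matrix; see [3, 14] for the ADM with quadratic proximal terms. The ordering of the updates and the matrix $C^THC$ used below appear, for the unregularized ADM with a scalar penalty, in Lu and Yang [12, Lemma 3]. Our identity (2.2) for the LQP term is the bound $a^2/v\ge 2a-v$ used in [16], with its remainder retained. The estimate it yields is the usual LQP estimate, which goes back to [1] (compare [2, Lemma 1]). Absorbing a remainder into the squared step length is the idea behind the relative-error methods of [13, 4]. Our contribution is to combine these observations into a direct proof of the Yuan–Li theorem. The only outside results we use are linear programming duality, for the existence of a multiplier, and Brouwer's fixed point theorem, for the existence of the iterates.

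Section 2 recalls the method. Section 3 shows that it is well defined and derives the contractive inequality. Section 4 proves convergence, and section 5 concludes.

## 2. The method

Fix $\mu\in(0,1)$. For positive vectors $v$ and $a$ of the same dimension, the LQP term $L(v,a)$ has components

$$L_i(v,a)=(v_i-a_i)+\mu\Big(a_i-\frac{a_i^2}{v_i}\Big). \tag{2.1}$$

Factoring out $v_i-a_i$ gives

$$L_i(v,a)=(v_i-a_i)\Big(1+\mu\frac{a_i}{v_i}\Big)=(1+\mu)(v_i-a_i)-\mu\,\frac{(v_i-a_i)^2}{v_i}. \tag{2.2}$$

Thus the LQP term is a quadratic proximal term minus a nonnegative remainder.

Let $H\in\mathbb R^{l\times l}$ be symmetric positive definite, and let $R\in\mathbb R^{n\times n}$ and $S\in\mathbb R^{m\times m}$ be diagonal with positive diagonal entries. The method generates $w^k=(x^k,y^k,\lambda^k)$ as follows.

**The LQP-based decomposition method of [16].**

*Step 0.* Choose $w^0\in\mathbb R^n_{++}\times\mathbb R^m_{++}\times\mathbb R^l$, and repeat Steps 1–3 for $k=0,1,\dots$.

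*Step 1.* Find $x^{k+1}>0$ with

$$f(x^{k+1})-A^T\big[\lambda^k-H(Ax^{k+1}+By^k-b)\big]+R\,L(x^{k+1},x^k)=0. \tag{2.3}$$

*Step 2.* Find $y^{k+1}>0$ with

$$g(y^{k+1})-B^T\big[\lambda^k-H(Ax^{k+1}+By^{k+1}-b)\big]+S\,L(y^{k+1},y^k)=0. \tag{2.4}$$

*Step 3.* Set

$$\lambda^{k+1}=\lambda^k-H(Ax^{k+1}+By^{k+1}-b). \tag{2.5}$$

*Remark 2.1.* For $w=(x,y,\lambda)$ in $\mathcal W=\mathbb R^n_+\times\mathbb R^m_+\times\mathbb R^l$, put

$$Q(w)=\begin{pmatrix}f(x)-A^T\lambda\\ g(y)-B^T\lambda\\ Ax+By-b\end{pmatrix}.$$

This mapping is continuous. It is monotone because the terms involving $A$ and $B$ form a skew-symmetric linear map. Let $\mathcal W^*$ be the set of $w^*\in\mathcal W$ such that

$$(w-w^*)^TQ(w^*)\ge0\qquad\forall w\in\mathcal W. \tag{2.6}$$

This is the primal-dual problem (2.5)–(2.6) of [16].

If $w^*\in\mathcal W^*$, then varying $\lambda$ in (2.6) gives $Ax^*+By^*=b$, and taking $(x,y)\in\Omega$ gives (1.1). Conversely, a solution $u^*$ of (1.1) minimizes the linear function $u\mapsto u^TF(u^*)$ over the polyhedron $\Omega$. Linear programming duality therefore provides a multiplier $\lambda^*$ with $(u^*,\lambda^*)\in\mathcal W^*$. In particular, $\mathcal W^*$ is nonempty.

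## 3. A contractive property

The first lemma serves only to show that the iterates exist. It is known [1], and we include a proof for completeness.

**Lemma 3.1.** *Let $q:\mathbb R^t_{++}\to\mathbb R^t$ be continuous and monotone, let $P=\operatorname{diag}(p_1,\dots,p_t)$ with all $p_i>0$, and let $a\in\mathbb R^t_{++}$. Then $\Phi(v):=q(v)+P\,L(v,a)$ has exactly one zero in $\mathbb R^t_{++}$.*

*Proof.* By (2.1), $L_i(v,a)$ is a strictly increasing function of $v_i$. So $\Phi$ is strictly monotone and has at most one zero. By (2.2) and the monotonicity of $q$,

$$(v-a)^T\Phi(v)\ge\sum_{i=1}^t\Big[q_i(a)(v_i-a_i)+p_i(v_i-a_i)^2\Big(1+\mu\frac{a_i}{v_i}\Big)\Big].$$

Each summand is bounded below and tends to $+\infty$ as $v_i\to0$ or $v_i\to\infty$. Hence, for small $\varepsilon>0$, the box $K=[\varepsilon,1/\varepsilon]^t$ contains $a$, and $(v-a)^T\Phi(v)>0$ on its boundary.

Let $\Pi_K$ be the Euclidean projection onto $K$. By Brouwer's theorem, the continuous map $v\mapsto\Pi_K(v-\Phi(v))$ has a fixed point $\bar v\in K$. This means that $(v-\bar v)^T\Phi(\bar v)\ge0$ for all $v\in K$. Taking $v=a$ shows that $\bar v$ is not on the boundary of $K$, and therefore $\Phi(\bar v)=0$. ∎

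Since $A^THA$ and $B^THB$ are positive semidefinite, Lemma 3.1 applies to (2.3) and (2.4). By induction, the sequence $\{w^k\}$ exists and is unique.

We now shift the index of $x$ and set

$$z^k=(x^{k+1},y^k,\lambda^k),\qquad k\ge0.$$

Define

$$C=\begin{pmatrix}A&0&-H^{-1}\end{pmatrix},\qquad D=\operatorname{diag}(R,S,0),\qquad M=(1+\mu)D+C^THC.$$

With the notation $\|w\|_M^2=w^TMw$, we have

$$\|w\|_M^2=(1+\mu)\big(\|x\|_R^2+\|y\|_S^2\big)+\|Ax-H^{-1}\lambda\|_H^2,$$

which vanishes only at $w=0$. So the symmetric matrix $M$ is positive definite.

**Lemma 3.2.** *For every $k\ge1$ and every $w\in\mathcal W$,*

$$2(z^k-w)^TQ(z^k)\le\|z^{k-1}-w\|_M^2-\|z^k-w\|_M^2-\frac{1-\mu}{1+\mu}\,\|z^k-z^{k-1}\|_M^2. \tag{3.1}$$

*Proof.* Put $d=z^k-z^{k-1}$. By (2.5),

$$Cd=A(x^{k+1}-x^k)-H^{-1}(\lambda^k-\lambda^{k-1})=Ax^{k+1}+By^k-b.$$

Step 1 of iteration $k$, Step 2 of iteration $k-1$, and the last equality therefore read

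$$\begin{aligned}
f(x^{k+1})-A^T\lambda^k+A^THCd+R\,L(x^{k+1},x^k)&=0,\\
g(y^k)-B^T\lambda^k+S\,L(y^k,y^{k-1})&=0,\\
Ax^{k+1}+By^k-b-Cd&=0.
\end{aligned}$$

Since $C^THCd=(A^THCd,\,0,\,-Cd)$, substituting (2.2) turns these three rows into

$$Q(z^k)+Md=\eta,\qquad \eta_i=\begin{cases}\mu D_{ii}\,d_i^2/z_i^k, & i\le n+m,\\ 0,& i>n+m.\end{cases} \tag{3.2}$$

The form of $\eta$ gives $w^T\eta\ge0$ and $(z^k)^T\eta=\mu\,d^TDd\le\frac{\mu}{1+\mu}\|d\|_M^2$. Taking the inner product of (3.2) with $2(z^k-w)$, we obtain

$$2(z^k-w)^TQ(z^k)\le\frac{2\mu}{1+\mu}\|d\|_M^2-2(z^k-w)^TMd.$$

Finally, expanding $\|(z^k-w)-d\|_M^2$ gives

$$-2(z^k-w)^TMd=\|z^{k-1}-w\|_M^2-\|z^k-w\|_M^2-\|d\|_M^2,$$

and (3.1) follows. ∎

## 4. Convergence

We can now prove Theorem 4.1 of [16]. The argument is the standard one for Fejér monotone sequences.

**Theorem 4.1.** *Let $f$ and $g$ be continuous and monotone, and suppose that (1.1)–(1.2) has a solution. Let $\mu\in(0,1)$, let $H$ be symmetric positive definite, and let $R$ and $S$ be diagonal and positive definite. Then, for every $w^0\in\mathbb R^n_{++}\times\mathbb R^m_{++}\times\mathbb R^l$, the sequence $\{w^k\}$ defined by (2.3)–(2.5) converges to a point $w^\infty\in\mathcal W^*$. In particular, $(x^\infty,y^\infty)$ solves (1.1)–(1.2).*

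*Proof.* For any $w^*\in\mathcal W^*$, monotonicity and (2.6) give

$$(z^k-w^*)^TQ(z^k)\ge(z^k-w^*)^TQ(w^*)\ge0.$$

Hence (3.1) with $w=w^*$ shows that $\|z^k-w^*\|_M$ is nonincreasing and that $\sum_k\|z^k-z^{k-1}\|_M^2<\infty$. Since $\mathcal W^*$ is nonempty, $\{z^k\}$ is bounded and $z^k-z^{k-1}\to0$.

Choose a subsequence $z^{k_j}\to w^\infty\in\mathcal W$. Then also $z^{k_j-1}\to w^\infty$, so for each fixed $w\in\mathcal W$ the right-hand side of (3.1) tends to zero along this subsequence. By the continuity of $Q$, we get $(w^\infty-w)^TQ(w^\infty)\le0$. That is, $w^\infty\in\mathcal W^*$.

We may therefore take $w^*=w^\infty$ above. The sequence $\|z^k-w^\infty\|_M$ is nonincreasing and has a subsequence tending to zero, so $z^k\to w^\infty$. This says that $x^k\to x^\infty$, $y^k\to y^\infty$, and $\lambda^k\to\lambda^\infty$. The last assertion follows from Remark 2.1. ∎

## 5. Conclusions

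Read in the order $y,\lambda,x$, the method of Yuan and Li is the proximal equation (3.2), whose remainder has a known sign and contributes at most a fixed fraction of the squared step length. Their convergence theorem follows from this equation, under its original hypotheses, through the single inequality (3.1). Like that theorem, our proof concerns fixed parameters and the multiplier update (2.5). We have not treated the variable parameters and other multiplier step lengths mentioned in [16, Remarks 2.2 and 2.3].

## References

[1] A. Auslender, M. Teboulle, and S. Ben-Tiba, *A logarithmic-quadratic proximal method for variational inequalities*, Comput. Optim. Appl., 12 (1999), pp. 31–40.

[2] J. Bai, Y. Ma, H. Sun, and M. Zhang, *Iteration complexity analysis of a partial LQP-based alternating direction method of multipliers*, Appl. Numer. Math. (2021); arXiv:2103.16752.

[3] K. Bredies and H. Sun, *A proximal point analysis of the preconditioned alternating direction method of multipliers*, J. Optim. Theory Appl., 173 (2017), pp. 878–907.

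[4] R. S. Burachik and B. F. Svaiter, *A relative error tolerance for a family of generalized proximal point methods*, Math. Oper. Res., 26 (2001), pp. 816–831.

[5] X. Cai, G. Gu, B. He, and X. Yuan, *A proximal point algorithm revisit on the alternating direction method of multipliers*, Sci. China Math., 56 (2013), pp. 2179–2186.

[6] J. Eckstein, *Some saddle-function splitting methods for convex programming*, Optim. Methods Softw., 4 (1994), pp. 75–83.

[7] D. Gabay and B. Mercier, *A dual algorithm for the solution of nonlinear variational problems via finite element approximation*, Comput. Math. Appl., 2 (1976), pp. 17–40.

[8] R. Glowinski and A. Marrocco, *Sur l'approximation, par éléments finis d'ordre un, et la résolution, par pénalisation-dualité, d'une classe de problèmes de Dirichlet non linéaires*, RAIRO, 9 (1975), pp. 41–76.

[9] B. He, L.-Z. Liao, D. Han, and H. Yang, *A new inexact alternating directions method for monotone variational inequalities*, Math. Program., 92 (2002), pp. 103–118.

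[10] M. Li, X. Li, and X. Yuan, *Convergence analysis of the generalized alternating direction method of multipliers with logarithmic-quadratic proximal regularization*, J. Optim. Theory Appl., 164 (2015), pp. 218–233.

[11] M. Li, L.-Z. Liao, and X. Yuan, *Inexact alternating direction methods of multipliers with logarithmic-quadratic proximal regularization*, J. Optim. Theory Appl., 159 (2013), pp. 412–436.

[12] H. Lu and J. Yang, *On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM*, preprint, arXiv:2305.02165, 2023.

[13] M. V. Solodov and B. F. Svaiter, *A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator*, Set-Valued Anal., 7 (1999), pp. 323–345.

[14] D. Sun, Y. Yuan, G. Zhang, and X. Zhao, *Accelerating preconditioned ADMM via degenerate proximal point mappings*, SIAM J. Optim., 35 (2025), pp. 1165–1193.

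[15] M. Tao and X. Yuan, *On the O(1/t) convergence rate of alternating direction method with logarithmic-quadratic proximal regularization*, SIAM J. Optim., 22 (2012), pp. 1431–1448.

[16] X. Yuan and M. Li, *An LQP-based decomposition method for solving a class of variational inequalities*, SIAM J. Optim., 21 (2011), pp. 1309–1318.
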